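# Set-Valued Prediction from One Bit of Feedback in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that returns a set of candidate classes is often told only whether the true class was in that set. We ask how much utility is lost when the classifier must be learned from this single bit. The answer could depend both on the number of classes $K$ and on the reward $g(s)$ for a correct set of size $s$. For single-label prediction, the regret against $N$ classifiers over $T$ rounds is known to grow like $\sqrt{KT}$ when $N$ is large. We show that set-valued prediction removes the dependence on $K$. For precision, the $F_\beta$-measure and every other strictly decreasing $(1/x)$-convex utility, the regret is $O(\sqrt{T\ln N})$, as with fully labelled data. For a broad family of utilities, we then determine the minimax regret with many classes and many predictors, up to an absolute constant and at every horizon. The full-information rate holds exactly when the increments of $1/g^2$ are bounded away from zero. Otherwise, every exponent of $T$ strictly between $1/2$ and $1$ can occur.

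**Keywords:** Set-valued prediction · Multi-class classification · Bandit feedback · Minimax regret

## 1 Introduction

Set-valued classifiers are usually trained on examples whose class is known. After deployment, the available supervision can be much weaker. A pooled test for a panel of pathogens reports that one of them is present, without naming it. A user confirms that a shortlist contains the right product, without pointing to it. In such cases the predicted set determines both the reward and what can be learned.

Mortier et al. (2021) study set-valued prediction for a general family of utility functions, with an emphasis on problems with many classes. They show how to compute the best set quickly from a probabilistic model, which is trained on fully labelled data. We consider the same utilities when the learner observes only the utility that it earns.

Results for single-label prediction suggest that this should be expensive when there are many classes. We show that the cost is instead governed by the increments of $1/g$, the sequence that also governs the stopping rule of Mortier et al.

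### 1.1 Set-based utility maximization with bandit feedback

Let $\mathcal Y=\{c_1,\dots,c_K\}$ with $K\ge2$. A non-empty set $S\subseteq\mathcal Y$ has utility
$$u(y,S)=g(|S|)\,\mathbb 1[y\in S],$$
where $g$ is positive and non-increasing, with $g(1)=1$. Examples are precision, $g(s)=1/s$, and the $F_\beta$-measure, $g(s)=(1+\beta^2)/(s+\beta^2)$. We write
$$\psi(s)=1/g(s),\qquad \psi(0)=0 .$$
The sequence $g$ is called *$(1/x)$-convex* if $\psi$ is convex on $s\ge1$. For a distribution $P$ on $\mathcal Y$, the expected utility is $U(S,P)=g(|S|)P(S)$, and the Bayes-optimal value is $V(P)=\max_S U(S,P)$.

The learner is given predictors $h_1,\dots,h_N$, with $N\ge2$, that map instances to non-empty sets. In round $\tau=1,\dots,T$:

1. The environment chooses an example $(x_\tau,y_\tau)$, possibly depending on earlier rounds, and reveals $x_\tau$.
2. The learner predicts a non-empty set $\hat Y_\tau$, possibly at random.
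3. The learner earns $u(y_\tau,\hat Y_\tau)$ and observes only $b_\tau=\mathbb 1[y_\tau\in\hat Y_\tau]$.

The regret is
$$\max_i\ \mathbb E\sum_{\tau=1}^T\big[u(y_\tau,h_i(x_\tau))-u(y_\tau,\hat Y_\tau)\big].$$
Let $R_g(T,N,K)$ be the smallest regret that can be guaranteed against every environment, for the worst choice of $N$ predictors. Throughout, we put $n=T/\ln N$.

Two benchmarks are useful. If $y_\tau$ is revealed, exponential weights achieves regret $\sqrt{T\ln N/2}$. If only $b_\tau$ is revealed and all predictions must be singletons, the minimax regret is
$$\tilde\Theta\big(\min\{N+\sqrt T,\ \sqrt{KT\ln N}\}\big)\tag{1}$$
(Erez et al., 2024).

### 1.2 Contributions and outline

We obtain three results.

- Against single-label classifiers, a simple set-valued learner has regret at most $4.5\sqrt{T\ln N}$. Both polynomial costs in (1), the one in $K$ and the one in $N$, disappear. This holds even if sets with more than one class earn nothing.
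- Against arbitrary set-valued predictors, the regret is at most $6\sqrt{\kappa T\ln N}$, for an explicit constant $\kappa=\kappa(g)$. For instance, $\kappa=1$ for precision and $\kappa=4/3$ for $F_1$.
- For a broad family of utilities, we give a formula for the minimax regret with many classes and many predictors. It is tight up to an absolute constant, and it shows that $\kappa(g)$ is the right quantity.

Section 2 presents the regret bounds and evaluates them for specific utilities. Section 3 develops the algorithms, and Section 4 discusses related work. A change-of-measure lemma is proved in the appendix.

## 2 Theoretical results

### 2.1 General results

**Definition 1.** For a sequence $g$, let
$$\kappa(g)=\sup_{s\ge1}\ \frac{g(s)}{\psi(s)-\psi(s-1)}\ \in[1,\infty].$$

For a fixed $K$, only the sizes $s\le K$ are needed. For an infinite sequence, $\kappa(g)$ is finite exactly when the increments of $\psi^2$ are bounded away from zero. Summing the increments of $\psi$ gives
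$$\psi(s)-\psi(t)\ \ge\ (s-t)\,g(s)/\kappa(g),\qquad 0\le t\le s.\tag{2}$$

**Theorem 1.** *For every strictly decreasing $g$ and all $T,N,K$,*
$$R_g(T,N,K)\le 6\sqrt{\kappa(g)\,T\ln N}.$$

The proof is the algorithm of Section 3.2. To cover $\kappa(g)=\infty$, and to obtain matching lower bounds, we consider the following family.

**Definition 2.** An infinite sequence $g$ with $g(1)=1$ is *admissible* if it is non-increasing, tends to zero, and $s\,g(s)$ is non-decreasing. For $t<s$, put $d_{t,s}=1-g(s)/g(t)$. Define
$$r_g(n)=\max_{1\le t<s}\ g(s)\,\min\left\{1,\ \Big(\frac{s-t}{n}\Big)^{1/3},\ \Big(\frac{s-t}{n\,d_{t,s}}\Big)^{1/2}\right\},\tag{3}$$
where the last term is infinite if $d_{t,s}=0$.

The condition on $s\,g(s)$ says that a set is worth at least as much as a uniformly random subset of any given size. For subsets of size one, this is the usual requirement $g(s)\ge1/s$.

The maximum in (3) is attained because $g\to0$. The pair $(t,s)=(1,2)$ shows that
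$$r_g(n)\ge\frac1{2\sqrt n}\qquad\text{for } n\ge1.\tag{4}$$
Each pair $(t,s)$ corresponds to a problem in which $t$ plausible classes are known and a group of $s-t$ further classes has to be discovered.

**Theorem 2.** *If $g$ is admissible and $n\ge1$, then $R_g(T,N,K)\le13\,T\,r_g(n)$ for every $K$.*

*Proof.* The feedback does not depend on $g$, so we may run the algorithm of Theorem 1 with a nearby utility. Put $r=r_g(n)$ and $k=nr^2$, so that $k\ge1/4$ by (4). Define $\tilde g=1/\tilde\psi$ by
$$\tilde\psi(s)^2=\max_{1\le t\le s}\big\{\psi(t)^2+(s-t)/k\big\}.$$
Then $\tilde g(1)=1$ and $\tilde g\le g$. For $s\ge2$,
$$2\tilde\psi(s)\big(\tilde\psi(s)-\tilde\psi(s-1)\big)\ge\tilde\psi(s)^2-\tilde\psi(s-1)^2\ge1/k .$$
Hence $\tilde g$ is strictly decreasing, and $\kappa(\tilde g)\le\max\{1,2k\}\le4k$.

We claim that $g(s)-\tilde g(s)\le r$. Let $t$ attain the maximum that defines $\tilde\psi(s)$. The case $t=s$ is trivial. Otherwise, with $d=d_{t,s}$,
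$$\big(g(s)/\tilde g(s)\big)^2=(1-d)^2+(s-t)g(s)^2/k .$$
By (3), one of the following holds.

- $g(s)\le r$. The claim is immediate.
- $(s-t)g(s)^2/k\le r/g(s)$. Then $\tilde g(s)\ge g(s)(1+r/g(s))^{-1/2}\ge g(s)-r/2$.
- $(s-t)g(s)^2/k\le d$. Then $\tilde g(s)=g(s)$, because $(1-d)^2+d\le1$.

The regret for $g$ is therefore at most $Tr+6\sqrt{4kT\ln N}=13Tr$. ∎

For the converse, we reduce the sequential problem to a single round. Let $\theta$ be a random variable with finitely many values, and let $P^0$ and $P^\theta$ be distributions on $\mathcal Y$. Define
$$\Delta(\theta,S)=V(P^\theta)-U(S,P^\theta),\qquad I(\theta,S)=\mathrm{kl}\big(P^\theta(S),P^0(S)\big),$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. A bar denotes expectation over $\theta$.

**Lemma 1.** *Suppose that $n\ge1$, $\epsilon\ge1/(8n)$ and $N\ge(128nK)^4$, and that $0<P^\theta(c)\le KP^0(c)$ for all $\theta$ and $c$. If every non-empty $S$ satisfies*
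$$\bar\Delta(S)\ge\frac\epsilon2\qquad\text{and}\qquad\bar I(S)\le\frac{\bar\Delta(S)}{n\epsilon},\tag{5}$$
*then $R_g(T,N,K)\ge T\epsilon/8$. This holds already for i.i.d. examples for which one of the $N$ predictors is Bayes-optimal.*

The proof is in the appendix.

**Theorem 3.** *Let $g$ be admissible and $n\ge1$. Let $J$ be the least integer with $g(J)\le1/(16\sqrt n)$, and put $K_0=\lceil33J\sqrt n\,\rceil$. If $K\ge K_0$ and $N\ge(128nK_0)^4$, then*
$$R_g(T,N,K)\ge T\,r_g(n)/32 .$$

*Proof.* We may assume that $K=K_0$. Any further classes can be given probability zero, and predicting them brings neither utility nor information.

*Parameters.* Let $(t,s)$ attain the maximum in (3). Put $m=s-t$, $d_0=d_{t,s}$ and $z=m/n$. Choose
$$(d,\rho)=\begin{cases}\big(\min\{1,z^{1/3}\},\ 1\big)&\text{if } z\ge d_0^3,\\[2pt] \big(d_0,\ (z/d_0^3)^{1/2}\big)&\text{otherwise.}\end{cases}$$
In both cases,
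$$d_0\le d\le1,\qquad 0<\rho\le1,\qquad \rho^2d^3\le m/n,\qquad g(s)\rho d=r_g(n).$$
Put $V_0=g(s)/4$ and $\epsilon=\rho dV_0=r_g(n)/4$. By (4), $\epsilon\ge1/(8\sqrt n)$ and $g(J)\le V_0/2$. In particular $J>s$.

*Distributions.* Split $\mathcal Y$ into a set $D$ of $t$ classes and a set $L$ of $\ell=K-t$ classes. Then $\ell\ge32J\sqrt n\ge4J/\epsilon$. Let $P^0$ spread mass $(1-d_0)/4$ uniformly over $D$, and the remaining mass $\nu\ge3/4$ uniformly over $L$.

With probability $1-\rho$, let $\theta=0$. Otherwise, let $\theta$ be a uniformly random $m$-element subset $B$ of $L$, and put
$$P^B=P^0+\tfrac d2\,(\mathrm{unif}_B-\mathrm{unif}_L).$$
These distributions have full support and satisfy $P^\theta\le KP^0$. Their mean is $P^0$.

*Regret of a set.* We have $U(D,P^0)=V_0$ and
$$U(D\cup B,P^B)\ge g(s)\Big(\frac{1-d_0}4+\frac d2\Big)\ge V_0(1+d).$$
Hence $\mathbb E\,V(P^\theta)\ge V_0+\epsilon$.

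Fix a non-empty $S$, and let $\phi=P^0(S\cap L)/P^0(S)$. We claim that
$$U(S,P^0)\le V_0(1-\phi/2)+2J/\ell.\tag{6}$$
This is clear if $U(S,P^0)\le V_0/2$. Otherwise $|S|<J$, and so
$$V_0\phi/2\ \le\ \phi\,U(S,P^0)=g(|S|)P^0(S\cap L)\ \le\ J/\ell .$$
Since $jg(j)\le tg(t)$ for $j\le t$, we also have $g(|S|)P^0(S\cap D)\le V_0$. Thus $U(S,P^0)\le V_0+J/\ell$, and (6) follows. Using $2J/\ell\le\epsilon/2$, we obtain
$$\bar\Delta(S)\ge\epsilon/2+V_0\phi/2.\tag{7}$$

*Information of a set.* Let $f=|S\cap L|/\ell$. If $f=1$, then $\bar I(S)=0$, so assume $f<1$. The variable $|B\cap S|/m$ has mean $f$ and variance at most $f(1-f)/m$. Moreover, $1-P^0(S)\ge\nu(1-f)$ and $\nu f=\phi P^0(S)$. Bounding $\mathrm{kl}$ by the $\chi^2$-divergence gives
$$\bar I(S)\le\frac{\rho d^2}{4m}\cdot\frac{f(1-f)}{P^0(S)(1-P^0(S))}\le\frac{\rho d^2\phi}{4m\nu^2}\le\frac{\rho d^2}{m}\cdot\frac\phi2 .$$
By (7), this is at most $\rho^2d^3\bar\Delta(S)/(m\epsilon)\le\bar\Delta(S)/(n\epsilon)$.

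Both conditions in (5) hold, so Lemma 1 gives regret at least $T\epsilon/8=Tr_g(n)/32$. ∎

If $g$ decays polynomially, the requirements on $K$ and $N$ are polynomial in $n$. Some requirement on $N$ is necessary, because treating the predictors as bandit arms gives regret $O(\sqrt{NT\ln N})$ for every $g$.

**Corollary 1.** *For every admissible $g$,*
$$\frac{\sqrt{\kappa(g)}}{46}\ \le\ \sup_{T,N,K}\frac{R_g(T,N,K)}{\sqrt{T\ln N}}\ \le\ 6\sqrt{\kappa(g)}.$$
*In particular, the full-information rate is attainable uniformly in $K$ if and only if $\kappa(g)<\infty$.*

*Proof.* The upper bound is Theorem 1. For $s\ge2$, the pair $(s-1,s)$ in (3) gives
$$\liminf_{n\to\infty}\,n\,r_g(n)^2\ge\frac{g(s)}{\psi(s)-\psi(s-1)} .$$
For $s=2$, the right side is at least $1/2$. The lower limit is therefore at least $\kappa(g)/2$. Now fix a large $n_0$, and apply Theorem 3 with $N$ and $K$ sufficiently large and $T=\lceil n_0\ln N\rceil$. Finally, let $n_0\to\infty$ and use $32\sqrt2<46$. ∎

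### 2.2 Considerations for specific utility functions

Mortier et al. (2021) introduced $(1/x)$-convexity to justify early stopping at prediction time. The same property makes learning from one bit cheap.

**Proposition 1.** *If $g$ is $(1/x)$-convex and $g(2)<1$, then*
$$\kappa(g)=\max\Big\{1,\ \frac{g(2)^2}{1-g(2)}\Big\}.$$

*Proof.* For $s\ge2$, the denominator in Definition 1 is positive and non-decreasing, while the numerator decreases. The supremum is thus attained at $s=1$ or $s=2$. ∎

Table 1 lists several admissible utilities. The credal utilities are those of Zaffalon et al. (2012).

**Table 1.** Minimax regret up to absolute constants, for $T\ge\ln N$ and $K,N$ as in Theorem 3. The upper bounds hold for all $K$ and $N$.

| Utility | $g(s)$ | $\kappa(g)$ | Regret |
|---|---|---|---|
| Precision | $1/s$ | $1$ | $\sqrt{T\ln N}$ |
| Credal | $1.6/s-0.6/s^2$ | $169/140$ | $\sqrt{T\ln N}$ |
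| Credal | $2.2/s-1.2/s^2$ | $16/5$ | $\sqrt{T\ln N}$ |
| $F_\beta$ | $\frac{1+\beta^2}{s+\beta^2}$ | $\max\{1,\frac{(1+\beta^2)^2}{2+\beta^2}\}$ | $\min\{T,\sqrt{(1+\beta^2)T\ln N}\}$ |
| Power, $\frac12\le a\le1$ | $s^{-a}$ | at most $2$ | $\sqrt{T\ln N}$ |
| Power, $0<a<\frac12$ | $s^{-a}$ | $\infty$ | $T^{1-a}(\ln N)^a$ |
| $k\ge2$ free classes | $\min\{1,k/s\}$ | $\infty$ | $\min\{T,T^{2/3}(k\ln N)^{1/3}\}$ |

The entries are verified as follows.

- In the first four rows, $\kappa$ comes from Proposition 1. In the fifth, use $\psi(s)-\psi(s-1)\ge as^{a-1}$. The upper bounds then follow from Theorem 1.
- The matching lower bounds follow from (4), except for the dependence on $\beta$. For that, take $t=1$ and $s=1+\lceil1+\beta^2\rceil$, so that $g(s)\ge1/3$.
- For $a<1/2$, we have $d_{t,s}\ge a(s-t)/s$. Each term of (3) is then at most $s^{-a}\min\{1,(s/(an))^{1/2}\}\le(an)^{-a}$. The pair $(1,\lceil n\rceil+1)$ gives at least $(3n)^{-a}$.
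- In the last row, $g(s)s^{1/3}\le k^{1/3}$ gives the upper bound. The pair $(1,k)$ gives the lower bound.

The power utilities show that $(1/x)$-convexity is not necessary for the full-information rate. The last row shows that fast decay is not sufficient. If the second class in a set is free, then arbitrarily rare classes are worth including, and finding them raises the regret to order $T^{2/3}$.

For precision, a singleton is always Bayes-optimal, so larger sets are of no use when $P$ is known (Mortier et al., 2021). When the predictor must be learned from one bit, they reduce the regret from (1) to $O(\sqrt{T\ln N})$.

## 3 Algorithmic solutions

We present two algorithms based on one framework. Both maintain exponential weights over the predictors, with a learning rate $\eta>0$.

Both also use *probes*. To probe, put $\sigma_{c_1}=1$, draw independent uniform signs $\sigma_c$ for the other classes, and predict $\{c:\sigma_c=1\}$. The feedback reveals $\sigma_y=2b-1$. The analysis gives probes no credit for the utility they earn.

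Write $u_S=g(|S|)\mathbf 1_S\in\mathbb R^K$, with $u_\emptyset=0$. Fix a round, with predicted sets $A_i=h_i(x)$ and normalized weights $w_i$.

**Definition 3.** A *plan* consists of a list of non-empty sets $S_j$ with probabilities $q_j$, a probing probability $\gamma=1-\sum_jq_j>0$, numbers $a_{ij}$ and vectors $v_i\in\mathbb R^K$. For all $i$ and $j$, they must satisfy
$$u_{A_i}=\sum_jq_ja_{ij}\mathbf 1_{S_j}+v_i,\qquad\eta|a_{ij}|\le\tfrac32,\qquad\eta\|v_i\|_2\le\tfrac\gamma2.\tag{8}$$
The *cost* of the plan at a class $y$ is
$$F(y)=\sum_iw_i\Big[u(y,A_i)+\eta\sum_jq_ja_{ij}^2\,\mathbb 1[y\in S_j]+\frac{\eta\|v_i\|_2^2}{\gamma}\Big]-\sum_jq_j\,u(y,S_j).$$

> **Algorithm 1.** Start with uniform weights. In each round:
>
> 1. Observe $x$ and choose a plan, possibly at random.
> 2. Select entry $j$ of the list with probability $q_j$, or a probe with probability $\gamma$.
> 3. For entry $j$, predict $S_j$, observe $b$, and put $\hat u_i=a_{ij}b$ for all $i$.
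> 4. For a probe, observe $b$, and put $\hat u_i=(2b-1)\langle v_i,\sigma\rangle/\gamma$ for all $i$.
> 5. Multiply each $w_i$ by $e^{\eta\hat u_i}$ and normalize.

**Lemma 2.** *Suppose that in every round and for every $y$, the expected cost of the chosen plan is at most $\Phi$. Then Algorithm 1 has regret at most $(\ln N)/\eta+T\Phi$.*

*Proof.* Condition on the past, the example $(x,y)$ and the plan. In a probe, the products $\sigma_y\sigma_c$ for $c\ne y$ are independent uniform signs. Thus $\mathbb E[\hat u_i\mid\text{probe}]=v_i(y)/\gamma$, and (8) gives $\mathbb E\hat u_i=u(y,A_i)$.

Put $z=\eta v_i/\gamma$ and $\zeta=\sum_{c\ne y}z_c^2$. Since $\|z\|_2\le1/2$, we have $z_y+\zeta/2\le5/8<\ln2$. Using $e^\xi\le1+\xi+\xi^2$ for $\xi\le3/2$,
$$\mathbb E[e^{\eta\hat u_i}\mid\text{probe}]=e^{z_y}\prod_{c\ne y}\cosh z_c\le e^{z_y+\zeta/2}\le e^{z_y}+\tfrac\zeta2\,e^{z_y+\zeta/2}\le1+z_y+\|z\|_2^2 .$$
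The same elementary inequality applies to $\eta a_{ij}b$ for each list entry. Summing over all cases,
$$\mathbb E\ln\sum_iw_ie^{\eta\hat u_i}\le\sum_iw_i\,\mathbb Ee^{\eta\hat u_i}-1\le\eta\big(F(y)+\mathbb E\,u(y,\hat Y)\big).$$
Summed over the rounds, the logarithms on the left telescope to
$$\ln\Big(\frac1N\sum_ie^{\eta\sum_\tau\hat u_{\tau,i}}\Big)\ \ge\ \eta\max_i\sum_\tau\hat u_{\tau,i}-\ln N .$$
Take expectations and use the unbiasedness of the estimates. ∎

### 3.1 Competing with single-label classifiers

Suppose that every $A_i$ is a singleton, and let $w(c)$ be the total weight of the predictors that choose $c$. A class with very little weight gives an unstable estimate when predicted alone. Dropping it costs little, however, and the released probability can be spent on a probe, which is informative about all dropped classes at once.

**Theorem 4.** *Against $N$ single-label classifiers, regret $4.5\sqrt{T\ln N}$ is attainable in time $O(N+K)$ per round. This holds for every $K$, even if non-singleton sets have utility zero.*

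*Proof.* Put $\eta=1/(3\sqrt n)$. If $\eta>1/6$, the bound exceeds $T$, so assume $\eta\le1/6$.

Call a class $c$ *heavy* if $w(c)\ge\eta$, and let $\omega$ be the total weight of the other classes. List the heavy singletons, with probabilities $q_c=(1-2\eta)w(c)$. Then
$$\gamma=\omega+2\eta(1-\omega)\ge\max\{\omega,2\eta\}.$$
If $A_i=\{c\}$ with $c$ heavy, put $a_{ic}=1/q_c$. If $A_i=\{c\}$ with $c$ not heavy, put $v_i=\mathbf 1_{\{c\}}$. All other coefficients and vectors are zero. Then (8) holds.

For a heavy class $y$,
$$F(y)=2\eta\,w(y)+\frac{\eta}{1-2\eta}+\frac{\eta\omega}\gamma\le4.5\,\eta .$$
For any other class, $F(y)=w(y)+\eta\omega/\gamma\le2\eta$. Lemma 2 completes the proof. ∎

### 3.2 Competing with set-valued predictors

For general sets, the feedback does not say which member was correct, and overlapping sets must share information. We first construct a plan that is cheap on average under a given distribution $P$. We then combine such plans into one that is cheap at every class.

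Let $g$ be strictly decreasing, and put $\kappa=\kappa(g)$. Fix $P$, and write $V=V(P)$ and $\Delta(S)=V-U(S,P)$.

The *core* of a non-empty set $A$ is a subset $C\subseteq A$, possibly empty, that maximizes
$$P(C)-\tfrac V2\,\psi(|C|).$$
Like a Bayes-optimal set, it is found by sorting the classes by probability.

**Lemma 3.** *Let $C$ be the core of $A$. Put $\lambda=\psi(|C|)/\psi(|A|)$ and $v=g(|A|)\mathbf 1_{A\setminus C}$, so that $u_A=\lambda u_C+v$. Then*
$$\|v\|_2^2\le\kappa(1-\lambda),\qquad\langle v,P\rangle\le(1-\lambda)V/2.\tag{9}$$
*If $C$ is non-empty, then also*
$$\Delta(C)\le V/2,\qquad P(c)\ge\frac{V\,g(|C|)}{2\kappa}\quad\text{for all } c\in C.\tag{10}$$

*Proof.* By (2),
$$\|v\|_2^2=g(|A|)^2(|A|-|C|)\le\kappa\,g(|A|)\big(\psi(|A|)-\psi(|C|)\big)=\kappa(1-\lambda).$$
The other three inequalities come from comparing $C$ with competing subsets.

- Comparison with $A$ gives $P(A\setminus C)\le\frac V2(\psi(|A|)-\psi(|C|))$. Multiply by $g(|A|)$.
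- Comparison with $\emptyset$ gives $U(C,P)\ge V/2$.
- Comparison with $C\setminus\{c\}$ gives $P(c)\ge\frac V2(\psi(|C|)-\psi(|C|-1))$. Apply Definition 1. ∎

The part $v$ will be estimated by probes. Its variance is paid for by the utility that $A$ wastes on unlikely classes. The cores contain only likely classes, so they can be explored at a cost that does not involve $K$.

**Lemma 4.** *Put $\alpha=4\eta\kappa$. Let $\mathcal C$ be a non-empty family of non-empty cores, and let $E$ be the span of their indicator vectors. There are numbers $q_C\ge0$ such that*
$$M=\sum_{C\in\mathcal C}q_C\,g(|C|)\,\mathbf 1_C\mathbf 1_C^\top$$
*is invertible on $E$, and*
$$\eta V\,u_C^\top M^{-1}u_C\le\alpha+\Delta(C)\quad\text{for all } C\in\mathcal C,\qquad\sum_Cq_C\big(\alpha+\Delta(C)\big)\le\frac\alpha2.\tag{11}$$

*Proof.* Regard $M$ as an operator on $E$, and maximize the concave function
$$\eta V\ln\det M-\sum_Cq_C\,\frac{\alpha+\Delta(C)}{g(|C|)}\tag{12}$$
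over $q\ge0$. It is finite when all $q_C$ are positive. It tends to $-\infty$ as $\|q\|\to\infty$ or as $M$ becomes singular, so a maximizer exists. The first-order conditions are the first inequality in (11), with equality whenever $q_C>0$.

Put $\ell_C=q_C\,g(|C|)\,\mathbf 1_C^\top M^{-1}\mathbf 1_C$. These equalities give
$$\sum_Cq_C\big(\alpha+\Delta(C)\big)=\eta V\sum_Cg(|C|)\,\ell_C=\eta V\int_0^\infty\sum_{C:\,g(|C|)>z}\ell_C\ dz .$$
Let $M_z$ be the part of $M$ that comes from cores with $g(|C|)>z$. The inner sum equals $\mathrm{tr}(M^{-1}M_z)$. Since $0\preceq M_z\preceq M$, this is at most the rank of $M_z$.

By (10), the cores in $M_z$ contain only classes with $2\kappa P(c)/V>z$. The integral is therefore at most
$$\int_0^\infty\#\{c:2\kappa P(c)/V>z\}\,dz=\frac{2\kappa}V .$$
This proves the second inequality in (11). ∎

**Lemma 5.** *Suppose that $\eta\kappa\le1/4$. For every $P$, there is a plan with $\sum_yP(y)F(y)\le8\eta\kappa$.*

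*Proof.* Let $\alpha=4\eta\kappa$.

*Case $V<\alpha$.* Always probe, with $v_i=u_{A_i}$. By (2) with $t=0$, we have $\|v_i\|_2^2\le\kappa$. Since $\eta\sqrt\kappa\le1/4$, condition (8) holds. The average cost is at most $V+\eta\kappa\le5\eta\kappa$.

*Case $V\ge\alpha$.* Decompose $u_{A_i}=\lambda_iu_{C_i}+v_i$ by Lemma 3. Apply Lemma 4 to the distinct non-empty cores, if there are any, and list them with probabilities $q_C$. By (11), these probabilities sum to at most $1/2$.

Put $\gamma=\alpha/(2V)\le1/2$. Give the remaining probability to an additional list entry, a Bayes-optimal set for $P$, whose coefficients are zero. For the listed cores, put
$$a_{iC}=\lambda_i\,u_{C_i}^\top M^{-1}u_C ,$$
or $a_{iC}=0$ if $C_i$ is empty.

We check (8). The definition of $M$ gives $\sum_Cq_Ca_{iC}\mathbf 1_C=\lambda_iu_{C_i}$. The Cauchy–Schwarz inequality, with (10) and (11), gives
$$\eta|a_{iC}|\le(\alpha+V/2)/V\le3/2 .$$
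Finally, $\eta\|v_i\|_2\le\eta\sqrt\kappa\le\eta\kappa/V=\gamma/2$.

We now average the bracket in Definition 3 over $y\sim P$. By (9), its first and third terms satisfy
$$U(A_i,P)\le\lambda_i\langle u_{C_i},P\rangle+(1-\lambda_i)\frac V2,\qquad\frac{\eta\|v_i\|_2^2}\gamma\le(1-\lambda_i)\frac V2 .$$
The second term vanishes if $C_i$ is empty. Otherwise, $P(C)\le V/g(|C|)$ and (11) give
$$\eta\sum_Cq_Ca_{iC}^2P(C)\le\lambda_i^2\,\eta V\,u_{C_i}^\top M^{-1}u_{C_i}\le\lambda_i\big(\alpha+V-\langle u_{C_i},P\rangle\big).$$
The three terms sum to at most $V+\alpha$.

The listed sets contribute expected utility
$$(1-\gamma)V-\sum_Cq_C\Delta(C)\ge V-\alpha .$$
The average cost is thus at most $2\alpha=8\eta\kappa$. ∎

*Proof of Theorem 1.* If $n\le36\kappa$, the claimed bound is at least $T$. Otherwise, put $\eta=1/(3\sqrt{\kappa n})$, so that $\eta\kappa\le1/18$. By (8), every cost lies in $[-1,\,1+9/(4\eta)]$, an interval of length at most $3/\eta$.

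Within each round, we simulate a game over the classes. We use the guarantee of Hedge (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $Q$ payoff vectors $F_1,\dots,F_Q\in\mathbb R^K$ with entries in an interval of length $B$, Hedge chooses distributions $P_k$, each before seeing $F_k$, such that
$$\max_y\frac1Q\sum_kF_k(y)\le\frac1Q\sum_k\langle P_k,F_k\rangle+B\sqrt{\frac{\ln K}{2Q}} .$$
Let $F_k$ be the cost of the plan that Lemma 5 provides for $P_k$. With $B=3/\eta$ and $Q=\lceil365\,n^2\ln K\rceil$, the last term is at most $\eta\kappa$.

Choose one of these $Q$ plans uniformly at random. Its expected cost is at most $9\eta\kappa$ at every class. Lemma 2 then bounds the regret by
$$(\ln N)/\eta+9\eta\kappa T=6\sqrt{\kappa T\ln N}.\qquad∎$$

The distributions $P_k$ are only a computational device and need not resemble the true class probabilities. Each round solves $O(n^2\ln K)$ concave programs (12), each in at most $N$ variables. The $2^K$ possible predictions are never enumerated.

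## 4 Related work

The utility family studied here is that of Mortier et al. (2021), which includes the measures of del Coz et al. (2009) and Zaffalon et al. (2012). Those papers work with fully labelled training data.

Bandit multi-class classification goes back to Kakade et al. (2008), and Daniely and Helbertal (2013) studied its cost relative to full information. The closest result to ours is the characterization (1) of Erez et al. (2024). Theorem 4 has the same comparators and also receives one bit per round, so it shows that the extra cost in (1) comes from the restriction to singletons. Erez et al. (2026) study sample complexity in the single-label model. Filmus et al. (2024) suggest investigating other forms of feedback.

Several papers combine sets with partial feedback. Erez and Koren (2025) obtain regret $\tilde O(N+\sqrt{mT\ln N})$ for lists of a fixed size $m$ and one correct class. Their feedback is stronger than ours, since it identifies the correct member of the list. Batra and Manwani (2021) use the same bit as we do, for linear classifiers and sets of a fixed size. Wang and Qiao (2024) study coverage guarantees under bandit feedback. Our problem can also be viewed as a $K$-dimensional linear bandit with expert advice, where standard methods give $O(\sqrt{KT\ln N})$. We are not aware of an earlier $\sqrt{T\ln N}$ bound for size-discounted utilities that is free of $K$, or of a characterization in terms of $g$.

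The algorithms use several known ideas. Algorithm 1 is a variant of Exp4 (Auer et al., 2002), and random-sign measurements are standard in group testing and compressed sensing. Choosing the estimator together with the exploration distribution follows Lattimore and Szepesvári (2020). The estimator for cores comes from linear bandits and optimal design (Kiefer and Wolfowitz, 1960; Bubeck et al., 2012). Log-determinant objectives that account for suboptimality appear in Foster et al. (2020). The decomposition into cores and the dimension-free estimate in Lemma 4 are specific to set-based utilities.

The lower bound compares regret with information, in the manner of Russo and Van Roy (2016) and Foster et al. (2021). A default prediction that makes exploration costly is used by Erez et al. (2024). Hiding a good expert among experts with random advice is used by Ito (2024) and Chase et al. (2025). For fixed finite games, partial monitoring allows only the exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). The continuum of exponents in Table 1 arises because our bounds are uniform in $K$.

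## 5 Conclusion

For admissible utilities, the minimax regret of set-valued prediction from one bit of feedback is of order $T\,r_g(T/\ln N)$ once the numbers of classes and predictors are large. For precision, the $F_\beta$-measure and the usual credal utilities, this is the full-information rate, with a constant that depends only on $g(2)$.

Three questions remain open. The lower bound does not determine the regret for small $K$ or $N$. Probes contain about half of the classes, and a cap on the set size should lead to rates between ours and (1). Finally, our algorithms maintain a weight for every predictor, so an implementation based on an optimization oracle would be needed for large model classes.

## Appendix: Proof of Lemma 1

*Environments.* An instance is a vector $x=(\theta_1,\dots,\theta_N)$ of independent copies of $\theta$, drawn afresh in every round. Let $h_i(x)$ be a Bayes-optimal set for $P^{\theta_i}$.

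Under $\mathbb P_i$, the class is drawn from $P^{\theta_i}$. Under $\mathbb P_0$, it is drawn from $P^0$, independently of $x$. We bound the regret against $h_i$ under $\mathbb P_i$, averaged over $i=1,\dots,N$. This average is
$$\mathcal R=\frac1N\sum_{i,\tau}\mathbb E_i\,\Delta(\theta_{\tau,i},\hat Y_\tau).$$
By conditioning on its random seed, we may assume that the learner is deterministic.

Let $Z_{\tau,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the observations $(x_1,b_1,\dots,x_\tau,b_\tau)$, with $Z_{0,i}=1$. It is a martingale with mean one under $\mathbb P_0$. Let $T_i$ be the first time at which $Z_{\tau,i}>\sqrt N$, and put
$$G_{\tau,i}=\mathbb 1[T_i\ge\tau],\qquad \xi=\sqrt K\,N^{-1/4}.$$

*Before time $T_i$, the prediction is almost independent of $\theta_{\tau,i}$.* We claim that every function $f(\theta,S)$ with values in $[0,1]$ satisfies
$$\Big|\frac1N\sum_i\mathbb E_i\big[G_{\tau,i}\big(f(\theta_{\tau,i},\hat Y_\tau)-\bar f(\hat Y_\tau)\big)\big]\Big|\le\xi.\tag{13}$$
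Put $\omega_i=G_{\tau,i}Z_{\tau-1,i}/N$. After a change of measure to $\mathbb P_0$, the left side is at most
$$\mathbb E_0\max_S\Big|\sum_i\omega_i\big(f(\theta_{\tau,i},S)-\bar f(S)\big)\Big| .$$
The $\omega_i$ are determined by the past, and the $\theta_{\tau,i}$ are independent of the past and of each other. By Hoeffding's lemma, each sum is conditionally sub-Gaussian with variance proxy $\frac14\sum_i\omega_i^2$. The maximal inequality for at most $2^{K+1}$ such variables bounds the conditional expectation by
$$\Big(\frac{(K+1)\ln2}{2}\sum_i\omega_i^2\Big)^{1/2}\le\Big(K\sum_i\omega_i^2\Big)^{1/2}.$$
Since $G_{\tau,i}Z_{\tau-1,i}\le\sqrt N$ and $\mathbb E_0Z_{\tau-1,i}=1$, we have $\mathbb E_0\sum_i\omega_i^2\le N^{-1/2}$. Jensen's inequality now proves (13).

*Regret before the stopping time.* Put
$$\Sigma=\frac1N\sum_{i,\tau}\mathbb E_i\big[G_{\tau,i}\,\bar\Delta(\hat Y_\tau)\big],\qquad\pi=\frac1N\sum_i\mathbb P_i(T_i\le T).$$
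As $0\le\Delta\le1$, inequality (13) gives $\mathcal R\ge\Sigma-T\xi$. If $\pi\le1/2$, the first condition in (5) gives $\Sigma\ge T\epsilon/4$.

Suppose now that $\pi>1/2$, and let $\Lambda_i=\ln Z_{\min\{T_i,T\},i}$. The chain rule gives
$$\mathbb E_i\Lambda_i=\sum_\tau\mathbb E_i\big[G_{\tau,i}\,I(\theta_{\tau,i},\hat Y_\tau)\big].$$
The assumption $P^\theta\le KP^0$ implies $0\le I\le\ln K$. Applying (13) to $I/\ln K$, and then the second condition in (5), we obtain
$$\frac1N\sum_i\mathbb E_i\Lambda_i\le\frac{\Sigma}{n\epsilon}+T\xi\ln K .$$

On the other hand, $\Lambda_i\ge\frac12\ln N$ whenever $T_i\le T$. The negative part of $\Lambda_i$ has $\mathbb P_i$-expectation at most $1/e$, by a change of measure and the bound $z\ln(1/z)\le1/e$. The left side of the last display is therefore at least $\frac14\ln N-1/e$. Since $T=n\ln N$, it follows that
$$\Sigma\ge T\epsilon\Big(\frac14-\frac1{e\ln N}-n\xi\ln K\Big).$$
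This bound also holds in the case $\pi\le1/2$.

*Constants.* The assumption on $N$ gives $\xi\le1/(128n\sqrt K)$. Hence
$$n\xi\ln K\le\frac1{128},\qquad\xi\le\frac\epsilon{16},\qquad\frac1{e\ln N}\le\frac1{32}.$$
We conclude that
$$\mathcal R\ge T\epsilon\Big(\frac14-\frac1{32}-\frac1{128}-\frac1{16}\Big)\ge\frac{T\epsilon}8 .\qquad∎$$
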